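# The Cost of Critic-Free Policy Iteration for Linear Zero-Sum Games: Lower Bounds and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Critic-free policy iteration (PI) updates the gains of an $n$-state linear zero-sum game without forming the value matrix. This article determines how much computation this can save, for a positive definite state weight and a fixed number $s$ of input channels. Starting from the system matrices, computing one entry of the saddle-point gain exactly, or one entry of an iterate from the zero policy, takes $\Omega(n^{\omega})$ operations on every open set of plants where it is defined. Here $\omega$ is the exponent of matrix multiplication. The whole gain and the value matrix together take $O(n^{\omega+\varepsilon})$. Computing the gain to inverse-polynomial accuracy is, in the worst case, at least as hard as counting triangles in a graph. If preprocessing of the model or data is free, an exact rational implementation of the update map still needs $n(n+s)-1$ stored numbers and as many operations, for almost every admissible plant. The storage bound is attained. For controllable plants, $O(n^2)$ operations give the update together with the value matrix in a fixed basis. Omitting the critic does lower the order when the gains stay in polynomial coordinates, where an update costs $O(n\log^2n)$.

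## I. Introduction

Disturbance attenuation for a linear plant is commonly posed as a game between the controller and the disturbance. Its saddle point is obtained from a game algebraic Riccati equation (GARE). Policy iteration (PI) approaches this equation through a sequence of Lyapunov equations [3], [4]. Each step produces a value matrix, or critic, with $d_n=n(n+1)/2$ entries, although the two feedback gains have only $sn$ entries.

Several methods avoid the critic. Banks and Ito [5] and Benner *et al.* [6] approximate the gains of large regulators directly. Newton's method for spectral factorization works with transfer functions or polynomial matrices [7], [8], and a Riccati equation from transport theory admits Newton steps of quadratic cost [9]. Wu, Zhu, and Su recently removed the critic from data-driven PI, first for regulators [2] and then for zero-sum games [1]. They report large savings over a joint actor–critic regression. For fixed $s$, their scheme retains order $n^3$ numbers and reads them at each update.

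These are all upper bounds. Sylvester equations can be solved in nearly the time of a matrix product [10], but we know of no earlier lower bound, beyond the size of the input, for computing the gain alone. It is therefore unclear whether the gain is cheaper than the critic, and how far the costs in [1] can fall.

This article answers both questions for exact arithmetic. It makes three contributions.

1. A single gain entry already has the complexity exponent of matrix multiplication, as does the entire critic (Theorem 1 and Proposition 1). The proof uses a triangular plant whose response energy contains the trace of a triple matrix product. The same plant gives a hardness result at finite accuracy (Theorem 2).
2. For almost every admissible plant, a rational program for the update map must store $n(n+s)-1$ numbers, whatever preprocessing is allowed (Theorem 3). This is one fewer than the plant has and more than twice as many as the critic has.
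3. For controllable plants and fixed $s$, the time and storage per update can be reduced to $O(n^2)$, critic in a fixed basis included. In polynomial coordinates the gain alone takes $O(n\log^2n)$ operations (Theorem 4).

The lower bounds are the main results. Their general tools are classical: truncation of Taylor series [11], reduction of a matrix product to a scalar function [12], and the parameter counting of Motzkin and Belaga [13, Ch. 5]. Triangle problems were used in [14] to show hardness of approximating spectral sums. The new ingredients are the plant in Lemma 2 and the uniqueness statement in Lemma 3. The upper bounds combine known formulas with fast algebra.

*Notation:* The symmetric $n\times n$ matrices are denoted by $\mathbb S^n$, the Frobenius norm by $\|\cdot\|_F$, the imaginary unit by $\mathrm j$, and the conjugate transpose by $x^{\mathsf H}$. For a polynomial matrix, $H^\sim(\lambda)=H(-\lambda)^\top$. For an analytic function $f$, the cubic term of its Taylor series at $M$ is $f^{[3]}_M$. The number $\varepsilon>0$ is arbitrary.

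## II. System Model and Cost of Computation

Consider the plant and payoff

$$\dot x=Ax+B_1u+B_2w,\qquad \int_0^\infty\big(x^\top Qx+u^\top Ru-\gamma^2w^\top w\big)\,dt,\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $w\in\mathbb R^q$. The following is assumed throughout.

**Assumption 1.** The weights $Q\succ0$, $R\succ0$, and $\gamma>0$ are fixed and known. Also $m,q\ge1$ and $s=m+q\le n$.

As in [1], the policies $u=-Kx$ and $w=Lx$ are stacked as $\Theta=\operatorname{col}(L,-K)$. Put $B=[B_2\ \ B_1]$, $R_g=\operatorname{diag}(-\gamma^2I,R)$, and $A_\Theta=A+B\Theta$. We call $M=(A,B)$ the plant. A policy is stabilizing if $A_\Theta$ is Hurwitz. Its critic $P(\Theta)$ and its update are then defined by

$$A_\Theta^\top P+PA_\Theta+Q+\Theta^\top R_g\Theta=0,\qquad \mathcal N_M(\Theta)=-R_g^{-1}B^\top P(\Theta).\tag{2}$$

Both algorithms of [1] compute $\Theta_{i+1}=\mathcal N_M(\Theta_i)$. This map is rational in $(M,\Theta)$, and $\mathcal N_{cM}=\mathcal N_M$ for $c>0$.

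The plant is *admissible* if the GARE

$$A^\top P+PA+Q-PBR_g^{-1}B^\top P=0\tag{3}$$

has a solution $P^*\succeq0$ for which $\Theta^*=-R_g^{-1}B^\top P^*$ is stabilizing. Such a solution is unique. It is positive definite, because $P^*x=0$ implies $x^\top Qx=0$. By the implicit function theorem, the admissible plants form an open set on which $P^*$ is analytic. This set contains $(A,0)$ for every Hurwitz $A$.

**Definition 1.** A *rational program* is a finite computation tree over $\mathbb R$. Its steps are the four arithmetic operations and sign tests, each of unit cost, and it may contain arbitrary real constants. A *program* may also split a monic polynomial of degree $d$ with no root on the imaginary axis into its monic stable and antistable factors, at cost $d^2$. The cost of a program is its largest total cost over the inputs considered.

Splitting is included so that the irrational gain $\Theta^*$ can be computed exactly. We use three published facts.

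- **(F1)** If the form $\operatorname{tr}(W^\top VU)$ in three $k\times k$ matrices is a limit of complex trilinear forms of tensor rank at most $r$, then $r\ge k^\omega$ [16], [13, Ch. 15].
- **(F2)** Products and inverses of $n\times n$ matrices cost $O(n^{\omega+\varepsilon})$ [13, Ch. 16]. So does the Frobenius normal form, together with a similarity matrix [17].
- **(F3)** For polynomials of degree $O(d)$, multiplication, division with remainder, and inversion modulo a coprime polynomial cost $O(d\log^2d)$ [18, Chs. 8, 9, 11].

One has $\omega\ge2$, and a recent preprint reports $\omega\le9/4$ [19]. No proof below depends on its value.

## III. Computing the Gain From the Model

We first show that a cheap program computes a function with a simple cubic Taylor term. We then construct a plant at which the cubic term of the gain is the matrix multiplication form.

**Lemma 1.** Suppose that a program of cost $C$ computes $f$ on a nonempty open set. On some nonempty open subset, $f^{[3]}_M$ is a sum of at most $C$ products of three linear forms.

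*Proof.* There are finitely many paths, and the inputs following each form a semialgebraic set. Hence one path is followed on a nonempty open subset, where all intermediate results are analytic. Fix a point there and expand each result into homogeneous terms, $g=g_0+g_1+g_2+g_3+\cdots$.

We maintain a list of products of two linear forms with the following property. Every $g_2$ is a combination of listed products with constant coefficients, and every $g_3$ is a combination of them with linear forms as coefficients. Inputs and constants have $g_2=g_3=0$. Sums and differences preserve the property.

For a product $e=gh$,

$$e_2=g_0h_2+g_2h_0+g_1h_1,\qquad e_3=g_0h_3+g_3h_0+g_1h_2+g_2h_1.\tag{4}$$

Adding $g_1h_1$ to the list preserves the property. For a quotient $g=e/h$, add $g_1h_1$ and solve (4) for $g_2$ and then $g_3$, using $h_0\ne0$.

For a splitting $e=gh$, read (4) as identities between polynomials. Add the at most $d^2$ products of a coefficient of $g_1$ with a coefficient of $h_1$. The polynomials $g_0,h_0$ are coprime, and monicity gives $\deg g_r<\deg g_0$ and $\deg h_r<\deg h_0$ for $r\ge1$. The map $(g_r,h_r)\mapsto g_0h_r+g_rh_0$ is therefore injective, so (4) can again be solved in turn.

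The final list has at most $C$ members. The property for the output is the claim. ∎

Let $A_0\in\mathbb R^{3k\times3k}$ have entries $-\frac12$ on the diagonal, $-1$ below it, and $0$ above it. Let $S\in\mathbb R^{k\times3k}$ select coordinates $1,4,\dots,3k-2$. For $U,V,W\in\mathbb R^{k\times k}$, define

$$\hat A(U,V,W)=\begin{bmatrix}A_0&0&0\\US&-\frac12I&0\\WS&V&-\frac12I\end{bmatrix},\qquad b=\begin{bmatrix}\mathbf 1_{3k}\\0\\0\end{bmatrix}.\tag{5}$$

This matrix is lower triangular of order $5k$, with all eigenvalues equal to $-\frac12$.

**Lemma 2.** The solution of $\hat A^\top\hat P+\hat P\hat A+I=0$ satisfies

$$b^\top\hat Pb=3k+2\|U\|_F^2+2\|W\|_F^2+6\operatorname{tr}(W^\top VU)+6\|VU\|_F^2.\tag{6}$$

*Proof.* The left side is $\int_0^\infty\|x\|^2dt$ for $\dot x=\hat Ax$, $x(0)=b$. Put

$$g=\frac1{\lambda+1/2},\qquad \zeta=1-g=\frac{\lambda-1/2}{\lambda+1/2}.$$

The Laguerre functions $\phi_r$, with Laplace transforms $g\zeta^{r-1}$, are orthonormal in $L_2[0,\infty)$. The first $3k$ states have transforms satisfying $\hat x_r=g(1-\sum_{l<r}\hat x_l)$. By induction they equal $\phi_1,\dots,\phi_{3k}$, so their energy is $3k$.

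Filtering by $g=1-\zeta$ sends $\phi_r$ to $\phi_r-\phi_{r+1}$. The second and third state blocks are therefore $U\alpha$ and $W\alpha+VU\beta$, where

$$\alpha_r=\phi_{3r-2}-\phi_{3r-1},\qquad \beta_r=\phi_{3r-2}-2\phi_{3r-1}+\phi_{3r}.$$

Orthonormality gives $\int\alpha\alpha^\top=2I$, $\int\beta\alpha^\top=3I$, and $\int\beta\beta^\top=6I$. Adding the three energies proves (6). ∎

**Theorem 1.** Let $n\ge5$, and let $f(A,B)$ be either

- (a) one entry of $\Theta_i$, for a fixed $i\ge1$ and $\Theta_0=0$, defined where $\Theta_0,\dots,\Theta_{i-1}$ are stabilizing; or
- (b) one entry of $\Theta^*$, defined on the admissible plants.

Every program that computes $f$ exactly on a nonempty open subset of its domain has cost at least $\frac16\lfloor n/5\rfloor^{\omega}$.

*Proof.* Let $C$ be the cost. Let $\mathcal V_C$ be the closure of the set of complex cubic forms that are sums of $C$ products of three linear forms. As the closure of the image of a complex polynomial map, it is the common zero set of some polynomials. Membership is preserved by scaling and by linear substitution of variables.

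By Lemma 1, $f_M^{[3]}\in\mathcal V_C$ on a nonempty open set. We extend this to the whole domain. In case (a), the coefficients of $f^{[3]}_M$ are rational in $M$ and regular on the domain. The equations of $\mathcal V_C$ hold on an open set, so they hold identically.

In case (b), write (3) as

$$A=P^{-1}\Big(\Sigma+\tfrac12\big(PBR_g^{-1}B^\top P-Q\big)\Big),\qquad \Sigma=-\Sigma^\top.$$

The triples $(P,B,\Sigma)$ with $P\succ0$ and a Hurwitz closed loop form an open subset of a vector space. The formula maps this set continuously onto the admissible plants. Implicit differentiation of (3) only requires inverting the closed-loop Lyapunov operator. Hence the coefficients of $f_M^{[3]}$ are rational in $(P,B,\Sigma)$ and regular on this set. The equations of $\mathcal V_C$ again hold identically.

We now choose the plant. Put $k=\lfloor n/5\rfloor$. Enlarge $\hat A$ by a diagonal block $-I_{n-5k}$ and $b$ by zeros, which leaves (6) unchanged. Let $f$ be the entry in position $(r,l)$, and let $e_r\in\mathbb R^s$ and $e_l\in\mathbb R^n$ be coordinate vectors. Choose an orthogonal $O$ such that $T=Q^{-1/2}O$ satisfies $e_l=cTb$ for some $c>0$. Then $T^\top QT=I$. Set

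$$A=T\hat A(U,V,W)T^{-1},\qquad B=-\tau e_le_r^\top R_g.$$

For $(U,V,W,\tau)$ near zero this plant lies in the domain, and $f=\tau e_l^\top Pe_l$. Here $P$ is $P(\Theta_{i-1})$ in case (a) and $P^*$ in case (b). In both cases $P$ is jointly analytic in $(U,V,W,\tau)$. At $\tau=0$ it solves $A^\top P+PA+Q=0$, so $e_l^\top Pe_l=c^2b^\top\hat Pb$ there.

For fixed small $\tau\neq0$, the plant is affine in $(U,V,W)$. The cubic term of $f/\tau$ in these variables at the origin thus lies in $\mathcal V_C$. Letting $\tau\to0$ and using (6) gives

$$\operatorname{tr}(W^\top VU)\in\mathcal V_C.$$

The part of a product of three linear forms that is trilinear in $(U,V,W)$ has tensor rank at most six. Hence $\operatorname{tr}(W^\top VU)$ is a limit of forms of rank at most $6C$. By (F1), $6C\ge k^\omega$. ∎

**Remark 1.** The bound holds on every open set, however small, so it is not caused by a few degenerate plants. A Schur form does not remove it either. With $Q=I$, $R=1$, and $B_1=b$, the triangular plant (5) has $K_1b=b^\top\hat Pb$. Lemma 1 then applies directly to the polynomial (6). Yet a linear system with this matrix can be solved in $O(n^2)$ operations.

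The same exponent suffices when the critic is also required. The proof uses the classical Bass–Roth formula and evaluates a matrix polynomial as in [20].

**Proposition 1.** For every stabilizing $\Theta$, the pair $(\mathcal N_M(\Theta),P(\Theta))$ is computed by a rational program of cost $O(n^{\omega+\varepsilon})$. For every admissible plant, $(\Theta^*,P^*)$ is computed at the same cost with one splitting.

*Proof.* Both critics solve an equation $F^\top P+PF+Y-PGP=0$ in which $F_c=F-GP$ is Hurwitz. Thus

$$\mathcal H=\begin{bmatrix}F&-G\\-Y&-F^\top\end{bmatrix}=\begin{bmatrix}I&0\\P&I\end{bmatrix}\begin{bmatrix}F_c&-G\\0&-F_c^\top\end{bmatrix}\begin{bmatrix}I&0\\-P&I\end{bmatrix}.$$

Let $p$ be the characteristic polynomial of $F_c$. For (2), $G=0$ and $p$ is obtained from $F$ by (F2). For (3), it is the stable factor of the characteristic polynomial of $\mathcal H$.

Since $p(F_c^\top)=0$ and $p(-F_c)$ is invertible, $p(-\mathcal H)=\operatorname{col}(E,PE)$ for a matrix $E$ of full row rank. Hence $P=(PE)E^\top(EE^\top)^{-1}$.

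To evaluate $p(-\mathcal H)$, pass to the Frobenius form. On a companion block of order $d$, one polynomial remainder and $d$ shifts give the result in $O(nd)$ operations. All remaining steps are covered by (F2). ∎

Theorem 1 concerns exact answers. The plant (5) also shows that moderate accuracy is hard to obtain.

**Theorem 2.** Let $m=q=1$, $Q=I$, $R=1$, $\gamma=5$, and $\Theta_0=0$. Let $\Gamma$ be the adjacency matrix of a simple graph on $k$ vertices. Consider the two admissible plants

$$A^\pm=\hat A(\Gamma,\Gamma,\pm\Gamma),\qquad B_1=B_2=\tau b.$$

The number of triangles is obtained by $O(k)$ arithmetic operations and one rounding from either

- (a) the two gains $K_1^\pm$ for $\tau=1$, with entrywise error at most $1/k$; or
- (b) the two gains $K^{*\pm}$ for $\tau=(2000k^7)^{-1}$, with entrywise error at most $\tau/k$.

*Proof.* Here $BR_g^{-1}B^\top=\frac{24}{25}\tau^2bb^\top$. Thus (3) is a regulator Riccati equation with Hurwitz $A$, and both plants are admissible. Write $h^\pm=b^\top\hat P^\pm b$. If the graph has $t$ triangles, (6) gives

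$$h^+-h^-=12\operatorname{tr}\Gamma^3=72t.$$

In case (a), $K_1^\pm b=h^\pm$. Since $b$ contains $3k$ ones, each $h^\pm$ is known within $3$, and rounding gives $t$.

In case (b), $b^\top P^*b=K^*b/\tau$ is known within $3$ for each plant. It suffices to prove $|h-b^\top P^*b|\le1$. Subtracting (3) from the Lyapunov equation gives

$$\hat P-P^*=\tfrac{24}{25}\tau^2\int_0^\infty e^{A^\top t}P^*bb^\top P^*e^{At}dt\succeq0.$$

Using $0\preceq P^*\preceq\hat P$, we obtain

$$0\le h-b^\top P^*b\le\tau^2\|P^*b\|^2h\le\tau^2h^2\operatorname{tr}\hat P.$$

By (6), $h\le19k^4$. To bound the trace, start the plant at a coordinate vector. Each state in the first block has transform $0$, $g$, or $-g^2\zeta^r$, so its $L_2$ norm is at most $2$. The filter $g$ has gain $2$. States in the second and third blocks thus have norms at most $4k$ and $12k^2$. Summing over the $5k$ states and $5k$ initial vectors gives $\operatorname{tr}\hat P\le3600k^6$. Finally, $19^2\cdot3600<2000^2$. ∎

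**Remark 2.** These plants have entries of $O(\log n)$ bits. An algorithm reaching either accuracy in time $O(n^c)$, with $c\ge2$, would count triangles in time $O(k^c)$ up to logarithmic factors. We know of no such algorithm for dense graphs with $c<\omega$. This is compatible with the success of low-rank methods [6] on other plants, since the Laguerre chain has the identity as its Gramian.

## IV. Repeated Updates After Preprocessing

The data-driven scheme of [1] pays once for a projection and can then update any stabilizing policy. We model this by a program whose only input is $\Theta$. Its constants may depend arbitrarily on the plant, and in particular may be any statistics of measured data.

### A. Storage and Operation Lower Bound

For matrices $F\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times s}$, define

$$\mathcal W(F,B)=\{(X,Z)\in\mathbb S^n\times\mathbb R^{s\times n}:\ FX+XF^\top+BZ+Z^\top B^\top=0\}.$$

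For Hurwitz $F$, this space has dimension $sn$. Let $\Pi(Y)$ solve $F^\top\Pi+\Pi F+Y=0$. Pairing the defining equation with $\Pi(Y)$ shows that

$$(X,Z)\in\mathcal W(F,B)\iff\operatorname{tr}(YX)=2\operatorname{tr}\big(Z^\top B^\top\Pi(Y)\big)\ \text{ for all }Y\in\mathbb S^n.\tag{7}$$

**Lemma 3.** Let $F$ be Hurwitz, $(F,B)$ controllable, and $\operatorname{rank}B=s\ge2$. If $\mathcal W(F,B)\subseteq\mathcal W(F',B')$, then $(F',B')=c(F,B)$ for some real $c$.

*Proof.* Put $G(\lambda)=(\lambda I-F)^{-1}B$. Fix a real $\vartheta$. For $v\in\mathbb C^s$, set $x=G(\mathrm j\vartheta)v$ and $y=F'x+B'v$. Since $Fx+Bv=\mathrm j\vartheta x$, the pair $(\operatorname{Re}xx^{\mathsf H},\operatorname{Re}vx^{\mathsf H})$ lies in $\mathcal W(F,B)$. By hypothesis, $\operatorname{Re}yx^{\mathsf H}$ is skew-symmetric.

Write $\mathsf X=[\operatorname{Re}x\ \ \operatorname{Im}x]$ and $\mathsf Y=[\operatorname{Re}y\ \ \operatorname{Im}y]$, so that $\mathsf Y\mathsf X^\top+\mathsf X\mathsf Y^\top=0$. If $\mathsf X$ has rank two, multiplying on the right by $\mathsf X(\mathsf X^\top\mathsf X)^{-1}$ gives $\mathsf Y=\mathsf X\mathsf C$ for some $2\times2$ matrix $\mathsf C$. Substitution shows that $\mathsf C$ is skew-symmetric. This says that $y$ is an imaginary multiple of $x$.

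Rank two holds for a dense set of $v$. Indeed, $4\det(\mathsf X^\top\mathsf X)=\|x\|^4-|x^\top x|^2$ is a real polynomial in $v$. It is nonzero because the complex quadratic form $x^\top x$ has a nontrivial zero on $\operatorname{im}G(\mathrm j\vartheta)$, which has dimension $s\ge2$. By continuity, $y$ is an imaginary multiple of $x$ for every $v\neq0$. A linear map for which every nonzero vector is an eigenvector is scalar, so the multiplier does not depend on $v$. Hence

$$F'G(\lambda)+B'=\rho(\lambda)G(\lambda)\tag{8}$$

on the imaginary axis, with $\rho$ imaginary there. Dividing by a nonzero entry of $G$ shows that $\rho$ is a real rational function and that (8) is a rational identity.

Fix $\lambda_0\in\mathbb C$. By controllability, $[\lambda I-F\ \ -B]$ has full row rank. It therefore has an analytic kernel vector $(x(\lambda),v(\lambda))$ near $\lambda_0$ that is nonzero at $\lambda_0$. Since $B$ is injective, $x(\lambda_0)\ne0$. Equation (8) gives $F'x+B'v=\rho x$, so $\lambda_0$ is not a pole of $\rho$.

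Thus $\rho$ is a polynomial. As $G(\lambda)=B/\lambda+O(\lambda^{-2})$, its degree is at most one. It is imaginary on the imaginary axis, so $\rho=c\lambda$. Using $\lambda G=FG+B$ in (8) yields

$$(F'-cF)G(\lambda)+B'-cB=0.$$

Expansion at infinity gives $B'=cB$ and $(F'-cF)F^rB=0$ for all $r\ge0$. Controllability gives $F'=cF$. ∎

Let $\mathbb F$ be the countable field generated by the entries of $Q$, $R$, and $\gamma$. Constants in $\mathbb F$ are free. The other distinct constants of a program are its *stored numbers*.

**Theorem 3.** For almost every admissible plant $M$, the following holds. Every rational program that returns $\mathcal N_M(\Theta)$ on a nonempty open set of stabilizing policies has at least

$$n(n+s)-1$$

stored numbers, and its cost is at least the same number. For every plant with a stabilizing policy, this many stored numbers suffice.

*Proof.* Let $\mathcal A$ be the set of admissible plants that are controllable and have $\operatorname{rank}B=s$. It is semialgebraic, and the other admissible plants form a null set.

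We first show that the update map locally determines $M\in\mathcal A$ up to scale. Since $B^\top P^*=-R_g\Theta^*$, equation (2) at $\Theta=\Theta^*+E$ gives

$$A_\Theta^\top\big(P(\Theta)-P^*\big)+\big(P(\Theta)-P^*\big)A_\Theta+E^\top R_gE=0.\tag{9}$$

With $\Pi$ taken for $F=A+B\Theta^*$, it follows that

$$\mathcal N_M(\Theta^*+E)=\Theta^*-R_g^{-1}B^\top\Pi(E^\top R_gE)+O(\|E\|^3).\tag{10}$$

This derivation only uses that $\Theta^*$ is a stabilizing fixed point.

Suppose that $M'=(A',B')$ has the same rational update map and is close enough to $M$ that $\Theta^*$ stabilizes it. Then (10) also holds for $M'$. The matrices $E^\top R_gE$ span $\mathbb S^n$, as is seen by letting only the first row of $E$ be nonzero. The two plants therefore have the same operator $Y\mapsto B^\top\Pi(Y)$. By (7) and Lemma 3,

$$(A'+B'\Theta^*,B')=c\,(A+B\Theta^*,B),$$

so $M'=cM$. Consequently, any semialgebraic subset of $\mathcal A$ on which the update map is the same has dimension at most one.

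Now take a program as in the statement. Some path is followed on an open set of policies, so we may discard the tests. Replace its stored numbers by parameters $\xi\in\mathbb R^r$ and call the result a template. There are countably many templates.

For a fixed template, consider the pairs $(M,\xi)\in\mathcal A\times\mathbb R^r$ for which it is executable and returns $\mathcal N_M$ on some ball of stabilizing policies. This set is semialgebraic by the Tarski–Seidenberg theorem. For fixed $\xi$ the template defines at most one rational map, so each fiber over $\xi$ has dimension at most one. The plants served by the template thus form a set of dimension at most $r+1$. If $r<n(n+s)-1$, this is a null set. A countable union of null sets is null, which proves the storage bound.

For the cost, evaluate in advance all steps that do not depend on $\Theta$, writing any constant output as $c+0$. Each remaining step contains at most one stored number. The storage bound applies to this simplified program and bounds its number of steps.

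Finally, divide $M$ by the modulus of a nonzero entry. This leaves $\mathcal N_M$ unchanged and makes one entry $\pm1$. Equation (2) can be solved from the remaining $n(n+s)-1$ entries. ∎

### B. An Update of Optimal Order

Let $\Theta_{\rm a}$ be a stabilizing anchor and put $A_{\rm a}=A+B\Theta_{\rm a}$. Define

$$a(\lambda)=\det(\lambda I-A_{\rm a}),\qquad N(\lambda)=a(\lambda)(\lambda I-A_{\rm a})^{-1}B=\sum_{r<n}N_r\lambda^r.$$

For a controllable plant, $\mathbf N=[N_0\ \cdots\ N_{n-1}]$ has rank $n$. A policy is then determined by the $s\times s$ polynomial matrix $H=\Theta N$, which we call its *polynomial coordinates*. Algorithm 1 is the Newton step for spectral factorization [7], [8] in these coordinates.

> **Algorithm 1: Policy update in polynomial coordinates**
>
> **Retained:** $D_{\rm a}=aI+\Theta_{\rm a}N$ and $\Phi_Q=N^\sim QN$.
>
> **Input:** $H=\Theta N$, with $\Theta$ stabilizing.
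>
> 1. Set $D=D_{\rm a}-H$, $\delta=\det D$, and $J=\operatorname{adj}D$.
> 2. Set $\Phi=\Phi_Q+H^\sim R_gH$.
> 3. Set $\Upsilon=-(\delta^\sim)^{-1}J^\sim\Phi J \bmod\delta$, entry by entry.
> 4. Return $R_g^{-1}\Upsilon D/\delta$.

**Theorem 4.** Fix $s$. Let the plant be controllable and let a stabilizing anchor be given. After preprocessing of cost $O(n^{\omega+\varepsilon})$, rational programs achieve the following for every stabilizing $\Theta$.

- (a) From $\Theta N$, they compute $\mathcal N_M(\Theta)N$ at cost $O(n\log^2n)$ with $O(n)$ stored numbers.
- (b) From $\Theta$, they compute $\mathcal N_M(\Theta)$ and $\mathbf N^\top P(\Theta)\mathbf N$ at cost $O(n^2)$ with $O(n^2)$ stored numbers. The second matrix contains the critic in a fixed basis as a principal submatrix.

*Proof.* Put $H^+=\mathcal N_M(\Theta)N$ and $P=P(\Theta)$. The definition of $N$ and the determinant lemma give

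$$(\lambda I-A_\Theta)N=BD,\qquad\delta=a^{s-1}\det(\lambda I-A_\Theta).$$

Thus $\delta$ is Hurwitz of degree $sn$ and is coprime to $\delta^\sim$. By (2),

$$(\lambda+\mu)P=(\mu I-A_\Theta)^\top P+P(\lambda I-A_\Theta)-Q-\Theta^\top R_g\Theta.$$

Multiply by $N(\mu)^\top$ and $N(\lambda)$, and use $B^\top PN=-R_gH^+$. This gives a two-variable identity of the kind studied in [21]:

$$\begin{aligned}-(\lambda+\mu)N(\mu)^\top PN(\lambda)={}&D(\mu)^\top R_gH^+(\lambda)+H^+(\mu)^\top R_gD(\lambda)\\&+N(\mu)^\top QN(\lambda)+H(\mu)^\top R_gH(\lambda).\end{aligned}\tag{11}$$

Set $\mu=-\lambda$, and multiply by $J^\sim$ on the left and $J$ on the right. With $\Upsilon=R_gH^+J$, the result is

$$\delta^\sim\Upsilon+\delta\,\Upsilon^\sim=-J^\sim\Phi J.$$

Since $\deg\Upsilon\le n-1+(s-1)n<\deg\delta$, Step 3 recovers $\Upsilon$. Step 4 then returns $H^+$. For fixed $s$, the algorithm performs a bounded number of the operations in (F3), on polynomials of degree $O(n)$. This proves (a).

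For (b), also store $\mathbf N$, its right inverse $\mathbf N^\top(\mathbf N\mathbf N^\top)^{-1}$, and $\mathbf N^\top Q\mathbf N$. Passing to and from polynomial coordinates costs $O(n^2)$. Forming the right side of (11) and dividing it by $\lambda+\mu$ also costs $O(n^2)$. Up to sign, the coefficients of the quotient are the blocks of $\mathbf N^\top P\mathbf N$. Any $n$ independent columns of $\mathbf N$ give the stated basis.

In preprocessing, (F2) supplies $a$. Repeated squaring gives all $A_{\rm a}^rB$, $r<n$, with $O(\log n)$ matrix products. Multiplication by a block Toeplitz matrix built from the coefficients of $a$ gives $\mathbf N$. The remaining quantities take a bounded number of products, one inversion, and $O(n^2)$ additions. ∎

The model need not be known. In [1], each data interval supplies $X_j=\int xx^\top dt$, $Z_j=\int vx^\top dt$, and the increment $D_j$ of $xx^\top$, where $v=\operatorname{col}(w,u)-\Theta_{\rm a}x$. The *projected records* are the combinations $\sum_j\alpha_j(X_j,Z_j)$ with $\sum_j\alpha_jD_j=0$. The actor rank condition [1, Assumption 3] says that their second components span $\mathbb R^{s\times n}$.

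**Corollary 1.** Let the plant be controllable with $\operatorname{rank}B=s$, and let the anchor be stabilizing. Noise-free projected records satisfying the actor rank condition determine the plant up to a positive factor. The gain updates of Theorem 4 can therefore be built from them.

*Proof.* Integrating the derivative of $xx^\top$ gives

$$D_j=A_{\rm a}X_j+X_jA_{\rm a}^\top+BZ_j+Z_j^\top B^\top.\tag{12}$$

The records thus lie in $\mathcal W(A_{\rm a},B)$, and by the rank condition they span it. By Lemma 3, the linear equations $F'X+XF'^\top+B'Z+Z^\top B'^\top=0$ over the records have exactly the solutions $c(A_{\rm a},B)$. A solution with $\operatorname{tr}F'<0$ has $c>0$. Then $(F'-B'\Theta_{\rm a},B')=cM$, which has the same update map as $M$. ∎

**Remark 3.** If some $D_j$ is nonzero, (12) also fixes $c$, and hence the critic. The nonidentifiability of the critic in [1] concerns its regression at one iterate. Under Corollary 1, the data themselves leave at most one scalar unknown. A related link between optimal control and identification was proved for discrete-time sample data in [15].

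**Remark 4.** Part (a) of Theorem 4 is a saving that requires omitting the critic. For an admissible plant, (9) shows that the $d_n$ critic entries, in any fixed basis, have linearly independent quadratic terms at $\Theta^*$. Each therefore needs its own step. Part (a) also shows that $i$ stabilizing iterations, with only the last gain converted back, cost $O(n^{\omega+\varepsilon}+i\,n\log^2n)$ in total.

Table I collects the bounds, each under the hypotheses of its statement.

**Table I. Exact cost of one update for fixed $s$**

| Setting | Gain alone | Gain and critic |
|---|---|---|
| From $(A,B)$ | at least $\frac16\lfloor n/5\rfloor^\omega$ | $O(n^{\omega+\varepsilon})$ |
| Preprocessed, gains in the given coordinates | at least $n(n+s)-1$ | $O(n^2)$, critic in a fixed basis |
| Preprocessed, gains in polynomial coordinates | $O(n\log^2n)$ | at least $d_n$ |

## V. Illustrative Example

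**Reduction.** For the complete graph on three vertices, $\|\Gamma\|_F^2=6$, $\operatorname{tr}\Gamma^3=6$, and $\|\Gamma^2\|_F^2=18$. The two plants of Theorem 2(a) have 15 states, and (6) gives

$$K_1^\pm b=9+12+12\pm36+108.$$

The values are $177$ and $105$. Their difference is $72$, corresponding to one triangle.

**Storage.** Take $n=50$ and $s=2$, the largest dimensions tested in [1]. That scheme retains 200 projected records of 1375 entries each, or 275,000 numbers after using symmetry. The gain update of Theorem 4 uses two matrices of 5000 entries and at most 596 polynomial coefficients, or 10,596 plant-dependent numbers. For almost every admissible plant of this size, no exact rational implementation of the update map can store fewer than 2599. The critic has 1275 entries. The diagonal test plants in [1] form a null set, so Theorem 3 makes no claim about them individually.

## VI. Conclusion

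When gains are computed exactly from the model, omitting the critic does not change the complexity exponent. After preprocessing, for fixed $s$ and almost every admissible plant, the cubic time and storage of the scheme in [1] can be reduced to quadratic order. No exact rational program for the same update map does better. For controllable plants, a further saving of nearly a factor $n$ is available by omitting the critic and keeping the gains in polynomial coordinates.

These conclusions have limits. Theorem 1 exceeds the input size in order only if $\omega>2$, and it takes the model, not data, as input. The upper bounds count exact operations and say nothing about numerical stability. Whether the critic can be produced in the original basis in $O(n^2)$ operations after preprocessing is not settled here.
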